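# Separation of Partially Synchronous Sources Through Amplitude–Phase Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the blind separation of oscillatory sources from a noiseless, real, instantaneous mixture of full column rank. The amplitudes may be mutually dependent and the phases may be partially synchronous, but the amplitude vector is assumed independent of the phase vector. We also assume that the amplitude ratios have an almost everywhere positive joint density, and that phase lags of exactly $0$ or $\pi$ have probability zero. Under these assumptions, we determine every source distribution for which the mixing is not identifiable, and every alternative solution. The classification gives a necessary and sufficient condition on the amplitudes for identifiability under all admissible phase couplings. For independent amplitudes, the condition is that at most one of them is Nakagami distributed. Synchronous sources with independent Gaussian phase jitter of any positive variance are identifiable, even at zero mean lag. In the identifiable cases, an explicit cost function gives consistent estimates of the unmixing matrix and of the phase locking factors from stationary ergodic data.**

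***Index Terms*—Blind source separation, characterization theorems, dependent sources, identifiability, phase-locking, synchrony.**

## I. Introduction

Blind source separation seeks to recover sources $s$ from measurements $x=Ms$ without knowing the matrix $M$. It requires a property that the sources have and their mixtures lack. Independent component analysis (ICA) uses mutual independence, and its foundation is a complete description of the cases in which this property fails to determine $M$ [1], [2].

Mutual independence is unsuitable when the interaction between the sources is the object of study. In electro- and magnetoencephalography, one wants to know which brain oscillators are synchronous, and how strongly. Mixing creates spurious synchrony between sensors [3]. Even measures designed to ignore instantaneous mixing report false connections near the true ones [4].

Almeida, Vigário, and Bioucas-Dias [5], following [6], studied the extreme case of perfect synchrony. They gave identifiability theorems for sources with constant lags that are distinct modulo $\pi$, together with an algorithm, phase locked matrix factorization (PLMF). Those theorems use the constancy of the lags, and the authors report that PLMF does not cope with moderate or strong phase jitter. Yet synchrony needs to be measured precisely when it is neither absent nor perfect. This leaves the question of whether the sources are determined by their mixtures when the synchrony is partial and unknown.

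Other approaches to dependent sources do not answer this question. Antisymmetrized cross-correlations identify the subspaces of interacting pairs [7]. Variance-dependent models require uncorrelated sources [8], and non-independent component analysis requires prescribed zeros in moment or cumulant tensors [9]. Arbitrary dependence can be handled when several datasets with sufficiently different source scalings are available [10].

Our starting point is a hypothesis that plays an auxiliary role in [5], where it is used to bound a condition number after whitening: the amplitudes are independent of the phases. We turn it into the separation principle. It holds for independent circular sources and for the jitter model of [5], and it allows both amplitude coupling and phase coupling.

We work with noiseless real mixtures, amplitude ratios with an almost everywhere positive density, and lags that are almost surely different from $0$ and $\pi$. In this setting we obtain three results.

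1) Theorem 1 lists all cases in which a mixture also has independent amplitudes and phases. The phase distribution may be singular, and no regularity is required of the competing solution.
2) Theorem 2 characterizes the amplitude distributions that are identifiable under every admissible phase distribution. For independent amplitudes, the ICA rule "at most one Gaussian" becomes "at most one Nakagami."
3) Theorem 3 gives a consistent estimator that needs no model of either coupling.

The closest results in probability are the characterizations of the gamma law by Lukacs [11] and of the Dirichlet law in [12], [13]. Our two-source argument follows the classical practice of turning two independence statements into a functional equation; see [14] for its geometric form and [15] for the regularization method. To our knowledge, the classification below is new.

Section II defines the model. Section III states the identifiability results, and Section IV treats estimation. Sections V and VI discuss the results and conclude. Proofs are in the appendices.

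## II. Background

### A. Amplitude, Phase, and Synchrony

For $s\in\mathbb C^N$ with nonzero entries $s_j=A_je^{\mathrm i\phi_j}$, write $|s|=(A_1,\dots,A_N)$ and $\operatorname{ph}s=(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_N})$. The phase locking factor (PLF) of two random sources is
$$\varrho_{jk}=\big|\mathbb E\,e^{\mathrm i(\phi_j-\phi_k)}\big|.$$
We call a random vector $s$ *polar* if its entries are almost surely (a.s.) nonzero and $|s|$ is independent of $\operatorname{ph}s$.

### B. Model

We observe $x=Ms$, where $M$ is a real $P\times N$ matrix of rank $N\ge2$. We assume the following.

- **(A1)** The vector $s$ is polar.
- **(A2)** The vector $(A_1/A_N,\dots,A_{N-1}/A_N)$ has a density that is positive almost everywhere (a.e.) on $(0,\infty)^{N-1}$.
- **(A3)** For $j\ne k$, $\ \mathbb P(\phi_j-\phi_k\in\pi\mathbb Z)=0$.

Assumption (A2) holds if the amplitudes have a joint density that is positive on some set $(0,\epsilon)^N$ or $(K,\infty)^N$.

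Assumption (A3) extends the distinct-lag condition of [5], and it allows lags concentrated around zero. It cannot simply be dropped: if $\phi_1=\phi_2$ a.s., then replacing $s_1$ by $s_1+s_2$ gives another polar vector.

### C. Indeterminacies

*Rescaling* will mean permuting the entries of a vector and multiplying them by nonzero real constants. Such an operation is given by a monomial matrix. It preserves (A1)–(A3) and, up to order, the PLFs.

Suppose that the law of $x$ is also that of a real mixture of $N$ other polar sources. The two mixing matrices have the same column space, so the other sources have the law of
$$y=Ws$$
for a real invertible $W$. We call the entries of $y$ the *outputs*. The sources are *identifiable* if $Ws$ is polar only when $W$ is monomial. We do not impose (A2) or (A3) on $y$.

## III. Identifiability

### A. Classification of the Exceptions

A *block* is a set $I$ of sources. Its *norm* is $\|s_I\|$ and its *direction* is $s_I/\|s_I\|$. For a pair $(s_j,s_k)$, we use the Stokes parameters
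$$\sigma_1+\mathrm i\sigma_2=\frac{2s_j\bar s_k}{A_j^2+A_k^2},\qquad \sigma_3=\frac{A_j^2-A_k^2}{A_j^2+A_k^2},$$
which lie on the unit sphere of $\mathbb R^3$. The rotation by $\chi$ is the matrix $\left(\begin{smallmatrix}\cos\chi&\sin\chi\\-\sin\chi&\cos\chi\end{smallmatrix}\right)$. It preserves $\sigma_2$. For $\chi=\pi/4$, it sends $(\sigma_1,\sigma_3)$ to $(-\sigma_3,\sigma_1)$.

We define five types of block. Each type specifies a matrix and contributes some variables, called *labels*, to three lists $L_1,L_2,L_3$. Densities are taken with respect to the uniform measure on the unit sphere of $\mathbb C^I$, and the $\alpha_i$ are positive constants that may differ between blocks.

1) **Single source.** The matrix is $1$. The phase belongs to $L_2$.
2) **Quadrature pair.** The matrix is the rotation by $\pi/4$, and $\sigma_1=0$ a.s. Both phases belong to $L_2$, and $\sigma_3$ belongs to $L_3$.
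3) **Dirichlet pair.** The matrix is the rotation by $\pi/4$. The sign of $\sigma_i$ belongs to $L_i$ for $i=1,2,3$. The associated density is proportional to $\prod_i|\sigma_i|^{2\alpha_i-1}$.
4) **Wishart pair.** The matrix is a rotation by $\chi\in(0,\pi/2)$ with $\chi\ne\pi/4$. The sign of $\sigma_2$ belongs to $L_2$. The associated density is proportional to $|\sigma_2|^{2\alpha_2-1}$.
5) **Spherical block.** The size is at least three, and the matrix is orthogonal. There are no labels, and the associated density is constant.

Let $R$ denote the list of all block norms.

**Theorem 1 (Classification):** *Assume (A1)–(A3), and let $W$ be real and invertible. Then $Ws$ is polar if and only if, after rescaling the sources and the outputs, $W$ is block diagonal with blocks of the five types, and the following hold.*

*(i) The four lists $R,L_1,L_2,L_3$ are mutually independent.*

*(ii) Given these lists, the directions of the blocks of types 3–5 are independent. Each has its associated density, restricted to the region determined by its own labels and normalized.*

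*Proof:* See Appendices A–E. ∎

Thus, the sources are identifiable unless they admit such a decomposition with a block of size at least two.

Some of the exceptions are far from Gaussian. Recall that $A_j$ is *Nakagami* with shape $m$ if $A_j^2$ is gamma distributed with shape $m$. Take two independent, identically distributed Nakagami amplitudes with $m>1/2$. Independently of them, take $\phi_2$ uniform and an independent lag $\theta=\phi_1-\phi_2$ with density proportional to $(\sin\theta)^{2m-2}$ on $(0,\pi)$. The direction then has density proportional to $\sigma_2^{2m-2}$ on $\{\sigma_2>0\}$, so every rotation of these sources is polar. Their PLF tends to $1$ as $m\to\infty$.

### B. A Criterion on the Amplitudes

A *Lukacs matching* is a nonempty collection of disjoint pairs $(j,k)$, with constants $\lambda_{jk}>0$, such that the following two vectors are independent:

- the vector of ratios $A_j/A_k$ of the matched pairs;
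- the vector formed by the sums $A_j^2+\lambda_{jk}A_k^2$ and the unmatched amplitudes.

**Theorem 2 (Amplitude criterion):** *Fix an amplitude distribution satisfying (A2). The sources are identifiable for every phase distribution satisfying (A3), with phases independent of the amplitudes, if and only if the amplitudes have no Lukacs matching.*

**Corollary 1:** *In the setting of Theorem 2, mutually independent amplitudes satisfy the criterion if and only if at most one of them is Nakagami. Jointly lognormal amplitudes with any nonsingular covariance satisfy it.*

*Proof:* See Appendix F. ∎

### C. A Criterion on the Phases

**Corollary 2:** *Assume (A1) and (A2). If every lag $\phi_j-\phi_k$, $j\neq k$, has a continuous, strictly positive, nonconstant density on the circle, then the sources are identifiable. In particular, this holds if*
$$\phi_j=\psi+\theta_j+\delta_j,$$
*where $\psi$ is any common phase, the $\theta_j$ are any constants, and the $\delta_j$ are independent Gaussian variables with positive variances.*

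*Proof:* See Appendix F. ∎

This is the independent-jitter model of [5]. No amount of such jitter destroys identifiability, even for Rayleigh amplitudes or equal mean phases.

## IV. Estimation

The column space of $M$ is determined by the data, so we take $P=N$. Let $\langle\cdot\rangle_T$ denote the average over $T$ samples, and set $\arg0=0$. For a real matrix $U$, $\tau\in\mathbb R^N$, and $n\in\mathbb Z^N$, define
$$c_T(U,\tau,n)=\big\langle\exp\big(\mathrm i\,\tau\cdot|Ux|+\mathrm i\,n\cdot\arg(Ux)\big)\big\rangle_T,$$
$$D_T(U)=\sum_n\int\big|c_T(U,\tau,n)-c_T(U,\tau,0)\,c_T(U,0,n)\big|^2e^{-\|\tau\|^2-\|n\|^2}\,d\tau .$$
This cost adapts the characteristic-function contrasts of ICA [16] to the dependence between amplitudes and phases.

Let $\mathcal U_\delta$ be the set of real matrices with unit-norm rows and $|\det U|\ge\delta>0$. Let $U_0$ be $M^{-1}$ with its rows normalized.

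**Theorem 3 (Consistency):** *Let $s(t)$ be stationary and ergodic, with an identifiable one-time distribution satisfying (A1)–(A3), and let $\delta\le|\det U_0|$. If $U_T\in\mathcal U_\delta$ minimizes $D_T$ to within $1/T$, then a.s. $U_T\to U_0$, up to the order and signs of the rows. The empirical PLFs of $U_Tx$ converge a.s. to those of the sources, up to order.*

*Proof:* See Appendix F. ∎

## V. Discussion

The proof shows where the information about the mixing lies. A true source retains its phase relations when its amplitude is small. A combination of three or more sufficiently random sources becomes small by cancellation, and its phase is then asymptotically uniform. If such a combination is to be a source of another polar model, its phase must be uniform at every amplitude. Two-term combinations escape this argument, and they account for the exceptional pairs.

The results have several limits. Assumption (A1) is substantive: for example, correlated circular Gaussian sources violate it. Our theorems concern distributions, so they do not replace the finite-sample statements of [5] for perfect synchrony. Theorem 3 concerns global minima, and we prove neither a convergence rate nor an efficient way to find them.

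Independent additive noise with a known law and a nonvanishing characteristic function does not affect identifiability, since it can be deconvolved. We do not treat unknown noise or complex mixing matrices.

## VI. Conclusion

For noiseless real mixtures satisfying (A2) and (A3), independence between amplitudes and phases determines the sources outside an explicit list of exceptions. Outside that list, partial synchrony can be estimated consistently from the mixtures, without a model of how the oscillators are coupled.

## Appendix A
## Preliminaries

Throughout, $y=Ws$ and $V=W^{-1}$.

*Conditioning.* Subvectors of a polar vector are polar. A polar vector also remains polar when we condition on a function of $|s|$ together with a function of $\operatorname{ph}s$. The conditional law of $|s|$ then depends only on the first function, and that of $\operatorname{ph}s$ only on the second.

*Random gain.* Let $G$ be a standard lognormal variable independent of $s$. If $s$ and $y$ are polar, so are $Gs$ and $Gy$. By (A2), $|Gs|$ has an a.e. positive density on $(0,\infty)^N$. In Appendices C and D we replace $s$ by $Gs$, and in Appendix E we remove the gain.

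**Lemma 1:** *Let $h_\epsilon(x)$ be jointly smooth near $\epsilon=0$, and let $h_0$ be a submersion. For every finite Borel function $F$, we have $F\circ h_\epsilon\to F\circ h_0$ locally in measure. If $F$ is square integrable, the convergence also holds locally in $L^2$.*

*Proof:* Locally, the images of Lebesgue measure under $h_\epsilon$ have densities that are bounded uniformly for small $\epsilon$. Approximate $F$ by continuous functions, in measure or in $L^2$. ∎

## Appendix B
## Two Sources

**Lemma 2:** *Let $s\in\mathbb C^2$ be polar. Suppose that $|s_1/s_2|$ has a density and that $s_1/s_2\notin\mathbb R$ a.s. Let $W$ be real, invertible, and not monomial, with $Ws$ polar. Then a rescaling that depends only on $W$ turns $W$ into a rotation by some $\chi\in(0,\pi/2)$. In particular, $W$ has no zero entry. After this rescaling, one of the following holds.*

*(a) $\chi=\pi/4$ and $\sigma_1=0$ a.s.*

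*(b) Given the labels of a Dirichlet pair (if $\chi=\pi/4$) or of a Wishart pair (otherwise), the direction is independent of the norm and has the associated density. The exponents may, for now, depend on the labels.*

*Proof:*

**Step 1: Coordinates.** Normalize $W=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ so that $ad-bc=1$. Put
$$\kappa=ad+bc,\qquad \eta=1-\kappa^2=-4abcd.$$
If $\eta=0$, rescale so that $a=b=d=1$ and $c=0$. If $\eta>0$, scaling one column makes the rows orthogonal. We then rescale $W$ to a rotation by $\chi\in(0,\pi/2)$, for which $\kappa=\cos2\chi$. We will rule out $\eta\le0$.

Let $w=s_1/s_2=e^{t+\mathrm i\theta}$ and $\tilde w=y_1/y_2=e^{\tilde t+\mathrm i\tilde\theta}$. Put $p=\cot\theta$ and $q=\cot\tilde\theta$. The imaginary parts of $w$ and $\tilde w$ have the same sign. In the upper half-plane, the formula $\tilde w=(aw+b)/(cw+d)$ and its inverse give
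$$\begin{aligned}q&=\kappa p+\sqrt{1+p^2}\;T,& T&=ac\,e^t+bd\,e^{-t},\\ p&=\kappa q+\sqrt{1+q^2}\;\tilde T,&\tilde T&=-cd\,e^{\tilde t}-ab\,e^{-\tilde t}.\end{aligned}\tag{1}$$
In the lower half-plane, the square roots change sign. Neither $T$ nor $\tilde T$ is constant, because $W$ is not monomial.

Put $\rho=|dT/dt|=\sqrt{T^2+\eta}$, and define $\tilde\rho$ similarly. Then
$$\Delta:=\eta+p^2+q^2-2\kappa pq=(1+p^2)\rho^2=(1+q^2)\tilde\rho^2. \tag{2}$$

**Step 2: Existence of a density.** Suppose first that $\kappa=0$. The event $\{p=0\}=\{\tilde T=0\}$ is independent of $|T|$, and also of $|q|$. On this event $|q|=|T|$, and off it $|q|>|T|$ a.s. Its probability is therefore $0$ or $1$. Probability $1$ is case (a), which we now set aside.

Condition on the sign of $\operatorname{Im}w$. This preserves both polar properties, and by conjugation we may assume $\operatorname{Im}w>0$.

For fixed $p$, both $q$ and $\tilde T=(p-\kappa q)/\sqrt{1+q^2}$ are nonconstant analytic functions of $t$, unless $\kappa=p=0$. Since $t$ has a density and is independent of $p$, the variables $q$ and $\tilde t$ have densities. They are independent, so $w$ has a density. Hyperbolic area is $dt\,dp=d\tilde t\,dq$, and the density with respect to it satisfies
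$$f(t)g(p)=\tilde f(\tilde t)\tilde g(q)\quad\text{a.e.}\tag{3}$$

**Step 3: Regularity.** Call a curve *exceptional* if it is a level curve of $t$ or $p$, and also of $\tilde t$ or $q$. By (1) and (2), the only such curves are:

- $\{p=0\}=\{\tilde T=0\}$ and $\{q=0\}=\{T=0\}$, when $\kappa=0$;
- $\{\rho=0\}=\{\tilde\rho=0\}$, when $\eta<0$.

To check the pair $(t,\tilde t)$, note that
$$\frac{1+q^2}{1+p^2}=1+T^2+2\kappa T\cos\theta-\eta\cos^2\theta$$
is never constant in $\theta$, since $T\ne0$ when $\eta=0$. By (2), $t$ and $\tilde t$ can therefore both be constant only where $\rho=0$.

The exceptional curves divide the half-plane into *cells*. Each cell is a rectangle in both coordinate systems, and $(p,q)$ are also coordinates on it.

Fix a nonexceptional level $p_0$. Choose a compact interval $I$ with $\int_I\sqrt f>0$ on which $\partial_t\tilde t$ and $\partial_tq$ do not vanish at $p=p_0$. For a.e. $p$ near $p_0$,
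$$\sqrt{g(p)}\int_I\sqrt f\,dt=\int_I\sqrt{\tilde f(\tilde t(t,p))}\,\sqrt{\tilde g(q(t,p))}\,dt .$$
The right-hand side is continuous in $p$ by Lemma 1. The same argument applies to the other three factors. Hence all four have versions that are continuous at nonexceptional levels, and (3) holds everywhere in each cell.

Within a cell, a connected component of the positivity set of (3) is a rectangle in both coordinate systems. If it were not the whole cell, one of its sides would lie on an exceptional curve inside the cell. So on each cell the density is either identically zero or everywhere positive.

Fix a cell of the second kind, and take logarithms in (3). Integrate in $t$ against a smooth bump function supported where $\partial_t\tilde t$ and $\partial_tq$ do not vanish. Substituting $\tilde t$ and $q$ as the variables of integration in the respective terms shows that $\log g$ is smooth. The other factors are smooth for the same reason.

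**Step 4: A differential equation.** On the cell, write $\log f=u(T)$ and $\log\tilde f=\tilde u(\tilde T)$, with primes denoting derivatives in these variables. Apply $-\Delta\,\partial_p\partial_q$ to the logarithm of (3). By (1) and (2),
$$\kappa\rho^2u''+\frac p{\sqrt\Delta}\rho^3(Tu')'=\kappa\tilde\rho^2\tilde u''+\frac q{\sqrt\Delta}\tilde\rho^3(\tilde T\tilde u')'. \tag{4}$$

*Suppose $\eta=0$.* Then $\tilde w=w+1$, $T=1/|w|$, and $\tilde T=-1/|w+1|$. Use the coordinates $\zeta=|w|^2$ and $\tilde\zeta=|w+1|^2$, and put $h(\zeta)=Tu'$ and $\tilde h(\tilde\zeta)=\tilde T\tilde u'$. Since $p/\sqrt\Delta=(\tilde\zeta-\zeta-1)/2$ and $q/\sqrt\Delta=(\tilde\zeta-\zeta+1)/2$, equation (4) becomes
$$h+(\zeta+\tilde\zeta-1)h_\zeta=\tilde h+(\zeta+\tilde\zeta-1)\tilde h_{\tilde\zeta}.$$
Differentiating twice in $\zeta$ and varying $\tilde\zeta$ shows that $h$ is affine. So is $\tilde h$. Their slopes satisfy $2h_\zeta=\tilde h_{\tilde\zeta}$ and $h_\zeta=2\tilde h_{\tilde\zeta}$, so both vanish. Then $f$ is a positive multiple of an exponential on the whole line, which is not integrable. This rules out $\eta=0$.

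*Suppose $\eta\neq0$.* Use the local coordinates
$$\zeta=\frac T\rho=\frac{q-\kappa p}{\sqrt\Delta},\qquad \tilde\zeta=\frac{\tilde T}{\tilde\rho}=\frac{p-\kappa q}{\sqrt\Delta}.$$
We have $p/\sqrt\Delta=(\tilde\zeta+\kappa\zeta)/\eta$ and $d\zeta/dT=\eta/\rho^3$. The left-hand side of (4) is therefore affine in $\tilde\zeta$, with slope $d(Tu')/d\zeta$. The right-hand side is affine in $\zeta$. It follows that
$$Tu'=c_0+c_1\zeta+c_2\zeta^2$$
for some constants $c_i$, and similarly for $\tilde u$. Substituting in (4) gives
$$\kappa\Big(c_2-\frac{c_0}{\zeta^2}\Big)+\tilde\zeta(c_1+2c_2\zeta)=\kappa\Big(\tilde c_2-\frac{\tilde c_0}{\tilde\zeta^2}\Big)+\zeta(\tilde c_1+2\tilde c_2\tilde\zeta).$$
Thus $\kappa c_0=\kappa\tilde c_0=c_1=\tilde c_1=0$ and $c_2=\tilde c_2$. Integration gives $f\propto|T|^{c_0}\rho^{c_2}$ and $\tilde f\propto|\tilde T|^{\tilde c_0}\tilde\rho^{c_2}$.

By (1) and (2), the quotient of the density (3) by
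$$\Delta^{c_2/2}\,|q|^{c_0}\,|p|^{\tilde c_0} \tag{5}$$
is a function of $p$ alone, and also of $q$ alone. Hence the density is proportional to (5).

If $\eta<0$, then $c_0=\tilde c_0=0$, and the density is proportional to $\rho^{c_2}(1+p^2)^{c_2/2}$. The cell is a half-line in $t$ times the whole line in $p$, and $\rho$ vanishes to first order at the endpoint. Integrability requires both $c_2>-1$ and $c_2<-1$. This rules out $\eta<0$.

So $W$ is a rotation. Now $p=\sigma_1/\sigma_2$ and $\sqrt\Delta=\sin(2\chi)/\sigma_2$. When $\kappa=0$, we also have $q=-\sigma_3/\sigma_2$. Hyperbolic area is $\sigma_2^{-2}$ times area on the Stokes sphere. Therefore (5) gives the Stokes vector the density claimed in (b), with $\alpha_i>0$ by integrability. The cells are exactly the regions determined by the labels.

**Step 5: The norm and the common phase.** Condition on a cell of positive probability. This preserves both polar properties.

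The conditional expectation of a bounded function of $\|s\|=\|y\|$, given the direction, is a function of $t$ and also a function of $\tilde t$. These are local coordinates on a connected cell with positive density, so the expectation is constant. The norm is thus independent of the direction.

It remains to show that $\operatorname{ph}s_2$ is uniform given $w$. For an integer $n\ne0$, the polar properties give
$$\mathbb E[(\operatorname{ph}s_2)^n\mid w]=k(p),\qquad \mathbb E[(\operatorname{ph}y_2)^n\mid w]=\tilde k(q).$$
Moreover, $\tilde k(q)=k(p)e^{\mathrm in\omega}$, where $\omega=\arg(cw+d)=-\arg(a-c\tilde w)$. Hence $|k|$ is a.e. constant on the cell.

If this constant were nonzero, $e^{\mathrm in\omega}$ would factor in $(p,q)$, and so $\partial_p\partial_q\omega=0$ on the cell. For $\eta>0$, the pair $(p,q)$ is an analytic chart of the whole half-plane onto $\mathbb R^2$. Thus $\omega(p,q_1)-\omega(p,q_2)$ would be independent of $p\in\mathbb R$. But for $q_1\neq q_2$, this difference tends to $0$ as $\tilde w\to0$ and to $\tilde\theta_2-\tilde\theta_1\ne0$ as $\tilde w\to\infty$. Therefore $k=0$ for every $n\neq0$, which proves (b). ∎

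## Appendix C
## Absolute Continuity of the Remaining Phases

Assume (A1)–(A3), that $y$ is polar, and that $|s|$ has an a.e. positive density.

Call a set of sources *closed* if, as linear forms, they span the same space as some set of outputs. By Lemma 2, the matrix of a closed pair is either monomial or has no zero entry. If two closed pairs overlap, their common source is itself closed, so both matrices are monomial.

Let $C$ be the union of all closed sets of size at most two. It is therefore a disjoint union of single sources and of pairs whose matrices have no zero entry. Give the corresponding outputs the same indices, and let $J$ be the complement of $C$. Then
$$W_{CJ}=V_{CJ}=0,\qquad V_{JJ}W_{JJ}=I.$$
In this appendix and the next, assume that $J$ is nonempty.

**Lemma 3:** *Fix unit complex numbers $z_j$ with distinct squares, and fix $\xi\in\mathbb R^N$. For $a\in(0,\infty)^N$, put $s_j=a_jz_j$, $y=Ws$, and $c_k=\sum_j\xi_jV_{jk}/s_j$. Suppose that, on a set of $a$ of positive measure,*
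$$\operatorname{Im}\sum_kW_{km}\bar z_m\,c_k\,\frac{y_k}{\bar y_k}=0\quad\text{for all }m. \tag{6}$$
*Then $\xi_J=0$.*

*Proof:* Regard $y_k,\bar y_k,c_k,\bar c_k$ as rational functions of $a$. Equation (6) becomes the rational identity
$$\sum_kW_{km}z_m\frac{\bar c_k\bar y_k}{y_k}=\sum_kW_{km}\bar z_m\frac{c_ky_k}{\bar y_k}, \tag{7}$$
which is then valid for complex $a$.

Fix $k\in J$. Row $k$ of $W$ has at least two nonzero entries, so $y_k$ is not proportional to a coordinate $a_j$. It is not proportional to another $y_l$ either.

Suppose that $y_k$ were proportional to some $\bar y_l$. Rows $k$ and $l$ would have the same support, and $z_j^2/z_m^2$ would be real for all $j,m$ in it. Since the squares are distinct, the support would have two elements and $l\ne k$. This would give a closed pair, contrary to $k\in J$.

Consequently, only the $k$th term on the left of (7) can have a pole along $\{y_k=0\}$. Choosing $m$ with $W_{km}\ne0$, we find that $\bar c_k$ vanishes on this hyperplane.

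Suppose $c_k\not\equiv0$, and let $K=\{j:\xi_jV_{jk}\ne0\}$. The numerator of $\bar c_k$ is
$$\sum_{j\in K}\xi_jV_{jk}z_j\prod_{i\in K\setminus\{j\}}a_i .$$
If $|K|=1$, it is a nonzero constant. Otherwise it is irreducible. Indeed, its factors would be homogeneous and involve disjoint sets of variables. Since each monomial omits just one variable, one factor would be a monomial, yet no variable divides the numerator.

As the numerator is divisible by $y_k$, we must have $K=\{j,m\}$, and row $k$ of $W$ has support $\{j,m\}$. Comparing coefficients shows that $z_j^2/z_m^2$ is real, so $z_m^2=-z_j^2$.

Now suppose that $\xi_j\ne0$ for some $j\in J$. Every $k\in J$ with $V_{jk}\neq0$ has the properties just found, with the same $m$. Since $V_{mk}\ne0$, we have $m\in J$. There is at least one such $k$, and there cannot be two, as they would make $\{j,m\}$ closed. Therefore
$$(V_{JJ}W_{JJ})_{jm}=V_{jk}W_{km}\ne0,$$
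a contradiction. ∎

**Lemma 4:** *Given $\operatorname{ph}s_C$, the vector $\operatorname{ph}s_J$ a.s. has a density on the torus.*

*Proof:* We resample repeatedly and track a rank, in the spirit of accessibility arguments in control theory [17].

For two source vectors, let $s*s'$ be the vector whose outputs have the amplitudes of $Ws$ and the phases of $Ws'$. Since $y$ is polar, applying $*$ to two independent copies of $s$ gives another copy of $s$.

Let $\Theta_0$ be a copy of $\operatorname{ph}s$. Given independent copies $\Theta_n',\Theta_n''$ of $\Theta_n$ and fresh independent copies $A',A''$ of $|s|$, define
$$\Theta_{n+1}=\operatorname{ph}\big[(A'\odot\Theta_n')*(A''\odot\Theta_n'')\big],$$
where $\odot$ is the entrywise product. Each $\Theta_n$ has the law of $\operatorname{ph}s$. On an open set of probability one, it is an analytic function of finitely many independent amplitude inputs and phase inputs.

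Let $\mathcal V_n\subset\mathbb R^N$ be the range of the derivative of its angles with respect to all the amplitude inputs, and put $r_n=\mathbb E\dim\mathcal V_n$. With a fresh amplitude $A$, the corresponding range for $s=A\odot\Theta_n$ is
$$\mathcal T=\{\delta s:\ \delta s/s\in\mathbb R^N+\mathrm i\mathcal V_n\},$$
where division is entrywise. Let $d_1$ and $d_2$ be the dimensions of the images of $\mathcal T$ under $\operatorname{Re}(\delta y/y)$ and $\operatorname{Im}(\delta y/y)$. Then $d_1+d_2\ge\dim\mathcal T=N+\dim\mathcal V_n$. Equality implies that $\mathcal T$ is invariant under complex conjugation of $\delta y/y$.

Condition on the inputs of $\Theta_n$, and suppose that $\mathcal V_n$ does not contain the coordinate subspace $\mathbb R^J$. Choose $\xi\perp\mathcal V_n$ with $\xi_J\ne0$. The form
$$\operatorname{Im}\sum_j\xi_j\,\delta s_j/s_j=\operatorname{Im}\sum_kc_k\,\delta y_k$$
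vanishes on $\mathcal T$. If equality held, we could evaluate this form on the conjugate of the $m$th amplitude direction and obtain (6), with $z=\Theta_n$. By (A3) and Lemma 3, this happens only for a null set of $A$. Hence
$$\mathbb E(d_1+d_2)\ge N+r_n+\mathbb P(\mathcal V_n\not\supset\mathbb R^J).$$

The two arguments of $*$ have disjoint inputs, so the derivative of the recombined vector has rank $d_1'+d_2''$. Passing to its phases loses at most $N$ dimensions. Thus
$$r_{n+1}\ge r_n+\mathbb P(\mathcal V_n\not\supset\mathbb R^J).$$
Since $r_n\le N$, these probabilities tend to zero.

Let $E$ be a Borel set of phase vectors all of whose sections with fixed $C$-coordinates are Lebesgue null. Fix the phase inputs of $\Theta_n$. By analyticity, $(\Theta_n)_C$ has constant rank near almost every amplitude input. If $\mathcal V_n\supset\mathbb R^J$ at such a point, then $(\Theta_n)_J$ is a submersion on the nearby fibers of $(\Theta_n)_C$. By Fubini's theorem, the preimage of $E$ is null near that point.

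The amplitude inputs have a joint density, so
$$\mathbb P(\operatorname{ph}s\in E)\le\mathbb P(\mathcal V_n\not\supset\mathbb R^J)\to0.$$
This proves the lemma. ∎

## Appendix D
## The Remaining Sources Form Spherical Blocks

When we count the *terms* of an affine form, a nonzero constant counts as one term.

**Lemma 5:** *Let $y$ be an invertible complex affine function of $s\in\mathbb C^n$. Suppose that*
$$F(s):=f(|s|)\,g(\operatorname{ph}s)=\tilde f(|y|)\,\tilde g(\operatorname{ph}y)\quad\text{a.e.}, \tag{8}$$
*where all factors are finite nonnegative Borel functions and $f>0$ a.e. If $s_j$, written in terms of $y$, has at least three terms, then $g$ is a.e. independent of its $j$th argument.*

*Proof:* Write $s_j=\sum_k\beta_ky_k+\beta_0$. At almost every point of the hyperplane $H=\{s_j=0\}$, all the $y_k$ are nonzero and the numbers $\beta_ky_k$ span $\mathbb C$ over $\mathbb R$. The tangent space of $H$ is given by
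$$\sum_k\beta_ky_k\,(\delta y_k/y_k)=0.$$
Hence either the real parts or the imaginary parts of the $\delta y_k/y_k$ can be prescribed freely. Both $|y|$ and $\operatorname{ph}y$ are therefore submersions on $H$ at such points.

For $s^0\in H$, put $s_\epsilon(\theta)=s^0+\epsilon re^{\mathrm i\theta}\mathbf e_j$, and write $g_\theta=g(\operatorname{ph}s_\epsilon(\theta))$, which does not depend on $\epsilon>0$. Let $F_0(s^0)$ be the right-hand side of (8) evaluated at $s^0$.

Apply Lemma 1 to $\tilde f$, to $\tilde g$, and to the indicators of their positivity sets. Locally in measure in $(s^0,r,\theta)$,
$$F(s_\epsilon(\theta))\to F_0(s^0),\qquad \mathbf 1\{F(s_\epsilon(\theta))>0\}\to\mathbf 1\{F_0(s^0)>0\}.$$
Since $f>0$ a.e., the second limit shows that $g_\theta>0$ exactly when $F_0(s^0)>0$, up to a null set. Passing to the limit in the identity
$$F(s_\epsilon(\theta))\,g_{\theta'}=F(s_\epsilon(\theta'))\,g_\theta$$
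gives $F_0(s^0)(g_\theta-g_{\theta'})=0$ a.e. Together, these facts give $g_\theta=g_{\theta'}$ a.e. ∎

**Lemma 6:** *Under the assumptions of Appendix C, $W_{JC}=0$. After rescaling, $W_{JJ}$ is a direct sum of orthogonal blocks of size at least three. The law of $s$ is invariant under the unitary group acting on any one of these blocks.*

*Proof:* Condition on $s_C$, or equivalently on $y_C$. For almost every value, both $s_J$ and $y_J=W_{JJ}s_J+W_{JC}s_C$ are polar. By Lemma 4 they have densities, which satisfy (8) on $\mathbb C^J$ with $f>0$ a.e. We may also assume that none of the nonzero linear forms in $s_C$ that occur as constant terms vanishes at this value. In Steps 1–3, we drop the subscript $J$.

**Step 1: Counting terms.** No $s_j$ has just one term in $y$, since it would then be closed.

Nor can $s_j=\alpha y_k+d$ with a constant $d\ne0$. In that case, $w=-s_j/d$ would have a density, and both $(w,1)$ and $(w+1,1)$ would be polar. This contradicts Lemma 2.

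So either $s_j$ has at least three terms, or
$$s_j=\alpha y_k+\beta y_l,\qquad\alpha,\beta\in\mathbb R\setminus\{0\}. \tag{9}$$
In case (9),
$$y_k=W_{kj}s_j+\ell,\qquad y_l=W_{lj}s_j-(\alpha/\beta)\ell,$$
where $\ell$ is an affine form in the other sources. The form $\ell$ is nonconstant, because $W_{JJ}$ is invertible. It has at least two terms, since otherwise there would be a closed pair in $J$.

As $\alpha W_{kj}+\beta W_{lj}=1$, we may assume $W_{kj}\ne0$. Then $y_k$ has at least three terms in $s$. All of these statements also hold with $s$ and $y$ exchanged.

**Step 2: Positivity of $g$.** We show that $\mathbf 1\{g>0\}$ is independent of each argument $j$. If $s_j$ has at least three terms, this follows from Lemma 5. So assume (9).

Define $*$ as in Lemma 4, now for the affine outputs. It is a submersion wherever it is defined. By (8), for a.e. pair $(s,s')$,
$$g(\operatorname{ph}s)>0,\ \ g(\operatorname{ph}s')>0\ \Longrightarrow\ g(\operatorname{ph}(s*s'))>0. \tag{10}$$
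Parametrize the pair by
$$s=s^0+\epsilon u\,\mathbf e_j,\qquad s'=s^0+\epsilon h+\epsilon u'\mathbf e_j,$$
with $s^0,h\in\{s_j=0\}$ and $u,u'\in\mathbb C$.

At a generic $s^0$, all outputs are nonzero, and both $y_k$ and $y_l$ lie on the real line spanned by $\ell(s^0)$. Let $\Pi$ be the orthogonal projection of $\mathbb C$ onto this line. To first order, the changes in these two outputs of $s*s'$ have their $\Pi$-components from $s$ and their $(1-\Pi)$-components from $s'$. Since $\alpha$ and $\beta$ are real,
$$(s*s')_j=\epsilon\big(\Pi u+(1-\Pi)u'\big)+O(\epsilon^2).$$
The three phase vectors in (10) thus extend smoothly to $\epsilon=0$, where they are submersions in $(s^0,h,u,u')$, off a closed null set.

Consider the cone
$$\Gamma=\{u\ne0:\ g(\operatorname{ph}(s^0+u\mathbf e_j))>0\}.$$
By Lemma 1 and (10), for a.e. $s^0$ and a.e. $u,u'\in\Gamma$, we have $\Pi u+(1-\Pi)u'\in\Gamma$. Up to a null set, $\Gamma$ is therefore a Cartesian product in the axes $\ell(s^0)$ and $\mathrm i\ell(s^0)$. Being a cone, it is a union of quadrants for these axes.

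However, $\Gamma$ depends only on the phases of $s^0$. For a.e. choice of these phases, the axes vary analytically and nontrivially with the amplitudes of $s^0$, because $\ell$ has at least two terms. A set that is a union of quadrants for two different pairs of axes is null or has null complement. This proves the claim.

It follows that $g>0$ a.e. Hence $F>0$ and $\tilde f>0$ a.e., and Lemma 5 now applies with $s$ and $y$ exchanged as well.

**Step 3: Uniformity of the phases.** If $s_j$ has at least three terms, $g$ is independent of its $j$th argument by Lemma 5.

In case (9), the output $y_k$ has at least three terms. By Lemma 5, $F$ is invariant under rotating the phase of $y_k$ while fixing the other outputs. Let $s'$ be obtained from $s$ by multiplying $y_k$ by $-\mathrm i$. Then
$$f(|s|)\,g(\operatorname{ph}s)=f(|s'|)\,g(\operatorname{ph}s')\quad\text{a.e.},\qquad s_j=s_j'+(\mathrm i-1)V_{jk}\,y_k(s').$$
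The last expression has at least three terms in $s'$, since $V_{jk}=\alpha\ne0$ and $1+(\mathrm i-1)V_{jk}W_{kj}\ne0$. Apply Lemma 5 with $s'$ as the output vector. Again, $g$ is independent of its $j$th argument.

So $g$ is constant. By symmetry, so is $\tilde g$.

**Step 4: The symmetry group.** Return to the unconditional law on $\mathbb C^N$. We have shown that it is invariant under rotating any $s_j$ with $j\in J$, and under rotating any $y_k$ with $k\in J$.

The group of complex linear maps that preserve this law is compact (cf. [18]). To see this, consider the function $\mathbb E\min(1,|\ell(s)|)$ of a linear form $\ell$. It is invariant, tends to zero with $\ell$, and is bounded away from zero on $\|\ell\|\ge1$. The group is therefore bounded, and it is closed. So it preserves a Hermitian inner product.

The eigenspaces of each rotation are orthogonal for this inner product. Writing $v_k$ for column $k$ of $V$, we obtain
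$$\mathbf e_j\perp\{s_j=0\},\qquad v_k\perp\{y_k=0\}\qquad(j,k\in J).$$
The two families $(\mathbf e_j)_{j\in J}$ and $(v_k)_{k\in J}$ span the same space, because $V_{CJ}=0$. Taking orthogonal complements gives $\{s_J=0\}=\{y_J=0\}$, that is, $W_{JC}=0$. Both families are orthogonal, so normalizing them makes $W_{JJ}$ an orthogonal matrix.

Join $j$ and $m$ when some row of $W_{JJ}$ is nonzero at both. The connected components of this graph are closed sets in $J$, so they have size at least three.

The Lie algebra of the group contains $\mathrm iE_{jj}$ and $\mathrm iv_kv_k^T$ for $j,k\in J$, where $E_{jm}$ denotes a matrix unit. For $j\ne m$,
$$[\mathrm iE_{jj},[\mathrm iE_{mm},\mathrm iv_kv_k^T]]=\mathrm iV_{jk}V_{mk}(E_{jm}+E_{mj}).$$
A further bracket with $\mathrm iE_{jj}$ gives $E_{jm}-E_{mj}$ for every edge. These matrices generate the unitary Lie algebra of each component. ∎

## Appendix E
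## Proof of Theorem 1

*Necessity.* First apply the random gain. By Lemmas 2 and 6, after rescaling, $W$ is a direct sum of single sources, rotated pairs, and orthogonal blocks of size at least three. By unitary invariance, the direction of each block of the last kind is uniform and independent of its norm and of all other sources.

Consider a pair. If its marginal law falls under case (a) of Lemma 2, it is a quadrature pair. Otherwise, condition on all other sources, or equivalently on all other outputs. Case (b) then applies a.s. Given the pair's labels, its norm, and the other sources, its direction has the associated density. The exponents could depend on the labels and the other sources, and we must show that they do not.

Set $\alpha_1=\alpha_3=1/2$ for a Wishart pair. Given the labels and the other sources,
$$\sigma_3^2\sim\mathrm{Beta}(\alpha_3,\alpha_1+\alpha_2),\qquad \cos^2(\phi_j-\phi_k)\sim\mathrm{Beta}(\alpha_1,\alpha_2).$$
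By the conditioning rule of Appendix A, $(\alpha_3,\alpha_1+\alpha_2)$ is a function of $|s|$, and $(\alpha_1,\alpha_2)$ is a function of $\operatorname{ph}s$. A variable that is a function of each of two independent vectors is constant. So $\alpha_1+\alpha_2$ is constant, which settles the Wishart case.

For a Dirichlet pair, the same argument applied to $y$ shows that $\alpha_3+\alpha_2$ is constant. Then $\alpha_3$ is a function of $\operatorname{ph}s$ as well as of $|s|$. All three exponents are therefore constant.

Thus, given its own labels, the direction of each block of types 3–5 has its associated density and is independent of its norm and of all other sources. Successive conditioning gives (ii).

Each of the four lists is a function of one of $|s|,\operatorname{ph}s$ and of one of $|y|,\operatorname{ph}y$, as follows.

| | Function of $\lvert y\rvert$ | Function of $\operatorname{ph}y$ |
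|---|---|---|
| Function of $\lvert s\rvert$ | $R$ | $L_3$ |
| Function of $\operatorname{ph}s$ | $L_1$ | $L_2$ |

For a quadrature pair, this holds because its two output amplitudes are equal, so the output phases determine the direction. The rows of the table are independent because $s$ is polar, and the columns are independent because $y$ is polar. Together, these two statements give (i).

It remains to remove the gain. For the original sources, we have shown that $GR$ is independent of the collection $D$ of all block directions, and that $D$ has the required law. For bounded $k$,
$$\mathbb E\big[e^{\mathrm i\tau\cdot\log(GR)}k(D)\big]=e^{-(\sum_i\tau_i)^2/2}\,\mathbb E\big[e^{\mathrm i\tau\cdot\log R}k(D)\big].$$
The Gaussian factor does not vanish, so $R$ is also independent of $D$. Hence (i) and (ii) hold for $s$.

*Sufficiency.* For a pair with lag $\theta$, we have
$$(\sigma_1,\sigma_2)=\sqrt{1-\sigma_3^2}\,(\cos\theta,\sin\theta).$$
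Each associated density therefore factors into an amplitude part and a phase part, and so does each region determined by the labels. The rotations preserve this form, with $\alpha_1$ and $\alpha_3$ exchanged for a Dirichlet pair. Orthogonal matrices preserve the uniform law of a spherical block.

By (ii), $|y|$ and $\operatorname{ph}y$ are conditionally independent given the four lists. The conditional law of $|y|$ depends only on $(R,L_1)$, and that of $\operatorname{ph}y$ only on $(L_2,L_3)$. These are independent by (i), so $y$ is polar. ∎

## Appendix F
## Proofs of the Remaining Results

*Proof of Theorem 2:* Suppose that the sources are not identifiable, and apply Theorem 1. If there is a spherical block, any two of its sources form a Lukacs matching, by unitary invariance. Otherwise, match all the pairs. Their amplitude ratios are functions of the block directions, which are independent of $R$. Undoing the rescaling supplies the constants $\lambda_{jk}$.

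Conversely, rescale a Lukacs matching so that all $\lambda_{jk}=1$. Choose perfectly synchronous phases whose lags are nonzero modulo $\pi$ and equal $\pi/2$ on the matched pairs. Declare these to be quadrature pairs, and the other sources to be single. The list $L_1$ is empty, and $R,L_2,L_3$ are independent. By Theorem 1, the sources are not identifiable. ∎

*Proof of Corollary 1:* Lukacs's theorem [11] states that the sum and the ratio of two independent, positive, nondegenerate variables are independent if and only if both variables are gamma distributed with a common scale. A matched pair of independent amplitudes is therefore Nakagami. Conversely, two Nakagami amplitudes form a matching when $\lambda_{jk}$ is chosen to equalize their scales.

For lognormal amplitudes, put $t=\log(A_j/A_k)$. Then
$$\mathbb E\big[\log(A_j^2+\lambda A_k^2)\mid t\big]=2\,\mathbb E[\log A_k\mid t]+\log(e^{2t}+\lambda).$$
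This is an affine function plus a strictly convex one, so it is not constant. No pair can be matched. ∎

*Proof of Corollary 2:* The hypothesis implies (A3) and excludes quadrature pairs. The lags within a spherical block are uniform, so such blocks are excluded too.

On each quadrant, the lag density of a Dirichlet or Wishart pair is a constant times $|\cos\theta|^{2\alpha_1-1}|\sin\theta|^{2\alpha_2-1}$. If it is continuous and strictly positive on the circle, both exponents vanish and the constants agree, so it is uniform. Only single sources remain.

In the jitter model, every lag is wrapped normal. Its density is continuous, positive, and nonconstant. ∎

*Proof of Theorem 3:* Let $c$ and $D$ be the population versions of $c_T$ and $D_T$. For each fixed invertible $U$, the entries of $Ux$ are a.s. nonzero by (A1) and (A2). The bounded integrand defining $c$ is thus a.s. continuous at each fixed $(U,\tau)$, and its expected oscillation over a shrinking ball tends to zero.

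Cover a compact set by finitely many such balls and apply the ergodic theorem. This gives, a.s. and for each $n$, the convergence $c_T\to c$ uniformly on $\mathcal U_\delta\times\{\|\tau\|\le K\}$, for every $K$. The weights are integrable, so $D_T\to D$ uniformly on $\mathcal U_\delta$, and $D$ is continuous.

By uniqueness of Fourier transforms, $D(U)=0$ exactly when $UMs$ is polar. By identifiability, the zeros of $D$ in the compact set $\mathcal U_\delta$ are the signed row permutations of $U_0$. Every limit point of $U_T$ is one of them. Uniform convergence of $|c_T(U,0,\mathbf e_j-\mathbf e_k)|$ gives the statement about the PLFs. ∎
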